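# Heterogeneous Strategic Instrumental Variable Regression: Which Causal Effects Do Strategic Responses Reveal?

Claude

*Autonomous unpublished manuscript*

## Abstract

When people adapt to a published assessment rule, the rule acts as an instrument for their features. Harris et al. (2022) used this to recover causal coefficients that all agents share. We determine what the same data reveal when every agent has their own coefficients, which may depend arbitrarily on their background and their ability to improve.

Join two features whenever one action can move both. We prove that the average causal effect of a feature is identified **if and only if its connected component in this graph is a tree**. On a tree, arbitrarily small perturbations of the rule recover the effect at a polynomial rate. If the component has a cycle, no sequence of linear rules determines even its sign.

For unrestricted effort matrices, we also characterize all identified weighted averages of the coefficient vector. With three or more features, no subgroup defined by its response to incentives has an identified average effect. Yet positively weighted averages are identified in every dimension, and one of them can be estimated at rate $1/\sqrt T$. In the general random-coefficient model with several treatments, it is the only identified one.

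## 1 Introduction

Scores used in admissions, lending and hiring change the behavior of the people being scored. Harris et al. (2022) turned this into a tool for causal inference. A change of scoring rule moves applicants' features and leaves their backgrounds alone, so two-stage least squares (2SLS) can remove confounding.

Their agents differ in where they start and in how easily they improve, but a unit of improvement has the same effect on everyone. This is hard to defend. A student who can raise a grade with little work need not gain as much from doing so as a student who must learn the material.

With one treatment, the local average treatment effect (LATE) theorem of Imbens and Angrist (1994) says what survives such heterogeneity. Assessment rules use many features, and there 2SLS can give the wrong sign for an effect that is identical across agents. We ask what any method could recover instead. The answer depends on two properties of strategic responses: the first-stage matrix is symmetric, and its zero pattern records which features share an action.

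### 1.1 Our Setting

We use the interaction of Harris et al. (2022) and keep university admissions as the running example. In round $t$, a principal publishes a linear rule $\theta_t\in\mathbb R^m$. A new agent is then drawn from a fixed population, independently of the rule and of the past. We usually omit $t$.

**Agent best responses.** The agent has baseline features $b$ and an effort conversion matrix $\mathcal E$. Effort $a$ costs $\frac12\|a\|^2$ and produces features $b+\mathcal Ea$. Maximizing score minus cost gives
$$x=b+M\theta,\qquad M=\mathcal E\mathcal E^\top .$$
As in their Corollary 2.2, we take $M$ to be invertible.

**Heterogeneous causal outcome model.** The outcome is
$$y=\beta^\top x+o .$$
The private type is $(b,M,\beta,o)$, and the principal sees only $(\theta,x,y)$. We assume no independence among the components of the type.

This model also covers hidden modifiable features (Shavit et al., 2020; Harris et al., 2022, Appendix G). Suppose effort moves hidden features by $\mathcal Fa$, and the observed and hidden features have common coefficients $\theta^*$ and $\eta^*$. Then our model holds with
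$$\beta=\theta^*+M^{-1}\mathcal E\mathcal F^\top\eta^*,$$
the total effect of changing $x$ in the cheapest way. Differences in effort conversion thus make effects heterogeneous even under a common causal law.

**The feature graph.** Let $\Gamma$ be a known graph on the features, such that no action moves two nonadjacent features. For example, a mathematics course joins the math grade to the SAT score. Then $M$ lies in
$$\mathcal M_\Gamma=\{M\succ0:\ M_{ij}=0\text{ for distinct nonadjacent }i,j\}.$$
The complete graph gives the positive definite cone $\mathcal M_{\rm pd}$, which leaves effort unrestricted. For comparison, we also study $\mathcal M_{\rm all}=\{M:\det M>0\}$, which drops symmetry.

**Identification.** A *population* is a probability law with compact support in the space of types allowed by the model. Two populations are *equivalent* if they induce the same law of $(x,y)$ for every $\theta\in\mathbb R^m$. A quantity is *identified* if equivalent populations give it the same value.

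No adaptive choice of rules distinguishes equivalent populations. Conversely, agreement on any open set of rules implies equivalence (Lemma A.1). So our identification results need only small perturbations, while our impossibility results cover every experiment with linear rules.

### 1.2 Overview of Results

**Average effects.** Section 2 gives a graphical criterion. An isolated feature has an identified distribution of effects. A feature in a larger tree has an identified mean effect, but the variance is not identified. A feature connected to a cycle has neither.

**Weighted effects.** Section 3 finds all continuous weights $w(b,M)\ge0$ for which $\mathbb E[w\beta]/\mathbb E[w]$ is identified.

| First stage | Identified weights |
|---|---|
| $\mathcal M_\Gamma$, with $\Gamma$ a forest | every function of $M$ |
| $\mathcal M_{\rm pd}$, $m\ge3$ | limits of sums of terms $f(v^\top M^{-1}v)/\det M$ |
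| $\mathcal M_{\rm all}$, $m\ge2$ | multiples of $1/\det M$ |

**Estimation.** Section 4 gives a polynomial rate for average effects on trees. It also gives a $1/\sqrt T$ rate for the $1/\det M$-weighted effect in every model.

### 1.3 Related Work

Shavit et al. (2020), Bechavod et al. (2021) and Harris et al. (2022) learn causal coefficients from strategic responses, assuming agents share those coefficients. Our feature graph is derived from the effort graph of Kleinberg and Raghavan (2020).

For one continuous treatment, Angrist et al. (2000) and Chernozhukov et al. (2026) identify compliance-weighted effects. For several treatments, Bhuller and Sigstad (2024) characterize the strong conditions under which 2SLS weights effects properly. Lin and Syrgkanis (2026) allow several treatments and limited instruments, with additive confounding. Masten and Torgovitsky (2016) identify average random coefficients when each first-stage equation has one scalar unobservable. Kasy (2011) shows that such control functions fail for random-coefficient first stages like ours.

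The closest work is Masten (2018). For two-equation systems, he identifies marginal distributions of coefficients, and he shows that their joint distribution is not identified. Theorem 2.2(a) and Lemma A.1 are versions of his arguments. Hoderlein, Holzmann and Meister (2017) also study the one-treatment triangular model. Integrating over a scalar instrument with an unrestricted first stage, which is related to Theorem 4.2, is the subject of Kasy (2014) and its corrigendum. We know of no earlier necessary and sufficient conditions for average or weighted effects with a random first-stage matrix.

We borrow several mathematical ideas. Using differential operators to build measures with vanishing projections follows John (1938) and Cuesta-Albertos et al. (2007). Forests play a similar role in rank-two matrix completion (Laurent and Varvitsiotis, 2014). Equation (3) is related to the local-time formula of Brydges et al. (2007). The exponents in Corollary 3.2(a) come from the first two points of the Wallach set (Faraut and Korányi, 1994).

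## 2 Average Effects through Strategic Learning

Under heterogeneous effects, the 2SLS estimand is $\mathbb E[M]^{-1}\mathbb E[M\beta]$. Its weights are matrices, so the effect of one feature can be attributed to another.

**Example 2.1.** Half of the students have $M=I$ and $\beta=(1,16)$. The others can also take a course that raises both features, and have $M=\begin{pmatrix}2&1\\1&2\end{pmatrix}$ and $\beta=(1,0)$. The first feature has effect $+1$ for everyone. Its 2SLS coefficient is $-1$.

Our main theorem says exactly when a better use of the data can recover the average effect. Call a population *rich* if it dominates a positive multiple of Lebesgue measure on some open set of types. Here only the free entries of $M$ count as coordinates.

**Theorem 2.2.** *Consider the model $\mathcal M_\Gamma$ and a feature $i$.*

*(a) If $i$ is isolated, the distribution of $\beta_i$ is identified.*

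*(b) If the component of $i$ is a tree with at least one edge, then $\mathbb E[\beta_i]$ is identified and $\operatorname{Var}(\beta_i)$ is not.*

*(c) If the component of $i$ contains a cycle, then $\mathbb E[\beta_i]$ is not identified.*

*The failures in (b) and (c) occur at every rich population. In case (c), there are equivalent populations in which $\mathbb E[\beta_i]$ has opposite signs.*

*Proof Sketch.* The data determine the moments $\mathbb E[(\theta^\top M\beta)(\xi^\top M\theta)^k]$. On a tree, an open set of linear functionals of $M$ can be written as $\xi^\top M\theta$, each in enough ways that the vectors $\theta$ span the space. This determines $\mathbb E[M\beta\mid M]$.

On a cycle, these functionals obey polynomial constraints. Each constraint yields perturbations of the population that leave the data unchanged. The main difficulty is to show that one of them changes the average effect. We do so by counting Eulerian circuits and evaluating an integral over a torus. Appendix B has the full proof.

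With unrestricted effort, average effects are therefore identified exactly when $m\le2$. Trees allow any number of features. For instance, each subject course may raise its own grade and the SAT score. Adding one course that raises two subject grades creates a cycle, and then no feature has an identified average effect.

The negative results do not need unusual agents. Give each vertex and each edge its own action, with positive conversion rates. The resulting matrices $\mathcal E\mathcal E^\top$ contain an open subset of $\mathcal M_\Gamma$, so they support rich populations.

## 3 (Un)identifiability of Weighted Effects

When the population average is unavailable, the usual remedy is to average over a group defined by its response to the instrument. For a locally bounded Borel weight $w(b,M)\ge0$ with $\mathbb E[w]>0$, let
$$\tau_w=\frac{\mathbb E[w(b,M)\,\beta]}{\mathbb E[w(b,M)]}\in\mathbb R^m .$$
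Since $w$ is a scalar, $\tau_w$ lies in the closed convex hull of the agents' coefficient vectors. The reversal in Example 2.1 cannot occur.

Write $N=M^{-1}$. The least effort cost of shifting the features by $v$ is $\frac12v^\top Nv$. For symmetric $N$, let $\partial_{ij}$ be the derivative along $(e_ie_j^\top+e_je_i^\top)/2$.

**Theorem 3.1.** *Let $w\ge0$ be continuous and not identically zero. In each model below, $\tau_w$ is identified if and only if $w$ does not depend on $b$ and the stated condition holds.*

*(a) For $\mathcal M_\Gamma$ with $\Gamma$ a forest, there is no further condition.*

*(b) For $\mathcal M_{\rm pd}$ with $m\ge3$, the function $W(N)=w(N^{-1})/\det N$ satisfies*
$$(\partial_{ik}\partial_{jl}-\partial_{il}\partial_{jk})W=0\qquad\text{for all }i,j,k,l, \tag{1}$$
*in the sense of distributions. Equivalently, $W$ is a locally uniform limit of linear combinations of the functions $(v^\top Nv)^r$, for $v\in\mathbb R^m$ and integers $r\ge0$.*

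*(c) For $\mathcal M_{\rm all}$ with $m\ge2$, the weight is a constant multiple of $1/\det M$.*

*Proof Sketch.* Exchanging the roles of rule and features preserves equivalence, once agents are reweighted by $1/\det M$. After the exchange, the perturbations that leave the data unchanged force differential equations on $W$. Conversely, the data determine the weighted effect for every polynomial solution, and polynomial solutions are dense. See Appendix C.

Parts (a) and (c) show what optimization by agents contributes. With two features, the average effect is identified under a symmetric first stage and is not identified under a general one.

**Corollary 3.2.** *Consider $\mathcal M_{\rm pd}$ with $m\ge3$.*

*(a) For $w=(\det M)^{-p}$, the effect $\tau_w$ is identified if and only if $p\in\{\frac12,1\}$.*

*(b) For $w=f(v^\top M^{-1}v)/\det M$, with $f\ge0$ continuous, $\tau_w$ is identified.*

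*(c) If $w$ is bounded, Borel, and positive on a set of positive Lebesgue measure, then $\tau_w$ is not identified. In particular, $\mathbb E[\beta\mid(b,M)\in A]$ is not identified for any Borel set $A$ of positive measure.*

By (c), no group plays the role of the compliers in the LATE theorem. By (a), a convex average still exists in every dimension. The quantity $\sqrt{\det M}$ is proportional to the volume of feature changes reachable with unit effort. These two averages therefore give the most weight to the agents who find it hardest to improve.

## 4 Estimation from Finitely Many Agents

**Theorem 4.1.** *Consider the model $\mathcal M_\Gamma$. Fix a known compact set $\mathcal K$ of types with nonempty interior, and a cube $Q\subset\mathbb R^m$ of any positive side length.*

*If the component of $i$ is a tree and the rules are i.i.d. uniform on $Q$, there are constants $C,\gamma>0$ and an estimator such that*
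$$\mathbb E\,\big|\widehat\beta_i-\mathbb E[\beta_i]\big|\le CT^{-\gamma}$$
*for every population on $\mathcal K$.*

*If the component contains a cycle, the worst-case expected error is bounded below by a positive constant, uniformly over $T$, estimators and adaptive choices of linear rules.*

*Proof Sketch.* Approximate $M^{-1}$ by a polynomial of degree proportional to $\log T$, and estimate the moments used in Theorem 2.2. See Appendix D.1.

The $1/\det M$-weighted effect, which we denote by $\tau$, has a simpler estimator. Draw the rules i.i.d. from a known density $\pi$, and fix a window $R=\bar x+[-\rho,\rho]^m$ in feature space. Set
$$Z_t=\frac{\mathbf 1\{x_t\in R\}}{\pi(\theta_t)},\qquad 
\widehat\tau=\frac3{\rho^2}\,\frac{\sum_tZ_t\,(x_t-\bar x)\,y_t}{\sum_tZ_t}.$$

**Theorem 4.2.** *In any of our models, suppose that $\pi(\theta)\ge\pi_0>0$ and $|y|\le Y$ for every rule $\theta$ and supported type with $b+M\theta\in R$. Let*
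$$\kappa=\pi_0(2\rho)^m\,\mathbb E[1/\det M],\qquad \varepsilon=\sqrt{\frac{2\log(2(m+1)/\delta)}T}.$$
*If $\varepsilon\le\kappa/2$, then with probability at least $1-\delta$,*
$$\|\widehat\tau-\tau\|_\infty\le\frac{12\,Y\varepsilon}{\rho\kappa}.$$

*Proof Sketch.* After weighting by $Z$, the features are uniform on $R$ and independent of the type. See Appendix D.2.

Any nondegenerate Gaussian perturbation of a fixed rule satisfies the hypothesis for some $\pi_0>0$. However, $\kappa$ can be exponentially small in the dimension and in the inverse perturbation variance.

## 5 Conclusion

Strategic responses remain informative when causal effects differ between agents. They reveal the average effect of a feature exactly when its component of the feature graph is a tree. Under unrestricted effort with three or more features, they reveal exactly the weighted effects described by (1).

We have kept linear outcomes, quadratic costs and bounded types, and we have not optimized the exponent in Theorem 4.1. An explicit list of identified weights remains open for graphs that are neither forests nor complete. The same is true for a single coordinate of $\tau_w$.

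## A Identification in the heterogeneous setting

We use coordinates $u=(b,M,g,\lambda)$, where $g=o+\beta^\top b$ and $\lambda=M^\top\beta$. Then
$$x=b+M\theta,\qquad y=g+\lambda^\top\theta .$$
A compactly supported finite signed measure on types is *null* if its image under $u\mapsto(x,y)$ vanishes for every $\theta$. Two populations are equivalent exactly when their difference is null.

### A.1 Small perturbations suffice

**Lemma A.1.** *Populations that induce the same laws on a nonempty open set of rules are equivalent. Every null measure $\mu$ satisfies*
$$\int(\lambda^\top\theta)(\xi^\top M\theta)^k\,d\mu=0\qquad\text{for all }\theta,\xi\in\mathbb R^m\text{ and }k\ge0. \tag{2}$$

*Proof.* Each moment of $(x,y)$ is a polynomial in $\theta$, so its values on an open set determine it. Moments determine compactly supported laws. For (2), take the part of degree $k+1$ in $\theta$ of the identity $\int y\,(\xi^\top x)^k\,d\mu=0$. ∎

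### A.2 Perturbations that leave the data unchanged

Call a real constant-coefficient differential operator $D$ in $u$ *silent* if it annihilates
$$\exp\big(\xi^\top(b+M\theta)+\zeta(g+\lambda^\top\theta)\big)$$
for all real $\theta,\xi,\zeta$. Let $D^*$ be its formal adjoint.

**Lemma A.2.** *If $D$ is silent and $h\in C_c^\infty$, then $\mu=(D^*h)\,du$ is null. For locally bounded Borel $F$, we have $\int F\,d\mu=\langle DF,h\rangle$. If a population $P$ dominates a positive multiple of Lebesgue measure on the support of $h$, then $P\pm\varepsilon\mu$ are populations equivalent to $P$ for small $\varepsilon$.*

*Proof.* Integration by parts shows that each image of $\mu$ has zero Laplace transform. Hence $\mu$ is null, and in particular has total mass zero. The second claim is the definition of the distribution $DF$. The third holds because $D^*h$ is bounded. ∎

Suppose $F$ is rational and smooth on the type space, and $DF\not\equiv0$. Then $DF\ne0$ on a dense open set. By Lemma A.2, every rich population is equivalent to populations with larger and with smaller values of $\mathbb E[F]$.

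### A.3 Exchanging rules and features

For $\mathcal M_{\rm pd}$ and $\mathcal M_{\rm all}$, the map
$$(b,M,g,\lambda)\mapsto(b^\dagger,N,o,\beta),\qquad b^\dagger=-Nb,$$
is a smooth involution of the type space. Let $\mu^\dagger$ be the image of $(\det M)^{-1}\mu$ under it. Then $(\mu^\dagger)^\dagger=\mu$.

**Lemma A.3.** *The measure $\mu$ is null if and only if $\mu^\dagger$ is null.*

*Proof.* Let $f$ and $\chi$ be continuous with compact support. Substituting $\theta=b^\dagger+Nx$ gives
$$\iint\chi(b+M\theta)\,f(\theta,g+\lambda^\top\theta)\,d\theta\,d\mu
=\int\chi(x)\Big[\int f(b^\dagger+Nx,\;o+\beta^\top x)\,d\mu^\dagger\Big]dx .$$
If $\mu$ is null, the left side vanishes by Fubini's theorem. The bracket is continuous in $x$ and $\chi$ is arbitrary, so the bracket vanishes for every $x$. Thus $\mu^\dagger$ is null. The converse follows from $(\mu^\dagger)^\dagger=\mu$. ∎

## B Proof of Theorem 2.2

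In this appendix, $M_{jk}=M_{kj}$ counts as a single coordinate. On the exponentials of Appendix A.2, the derivatives $\partial_{M_{jj}}$, $\partial_{M_{jk}}$ and $\partial_{\lambda_j}$ act as multiplication by
$$l_j=\theta_j\xi_j,\qquad s_{jk}=\theta_j\xi_k+\theta_k\xi_j,\qquad\zeta\theta_j,$$
respectively.

### B.1 Isolated features and trees

If $i$ is isolated, take $\theta=re_i$. As $r\to\infty$, we have $(x_i,y)/r\to(M_{ii},M_{ii}\beta_i)$. This identifies the law of $\beta_i$ and proves (a).

Now suppose the component of $i$ is a tree. The matrix $M$ is block diagonal across components. Taking $\theta$ and $\xi$ in (2) to be supported on this component, we may assume it is all of $\Gamma$.

For $S=(l,s)$, write $\langle S,M\rangle=\sum_jl_jM_{jj}+\sum_es_eM_e$. Consider the open set of $S$ on which
$$l_j>0,\qquad s_{jk}=2\sqrt{l_jl_k}\cosh\eta_{jk}\quad\text{with }\eta_{jk}>0 .$$
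Suppose $H\in\mathbb R^m$ satisfies $|H_j-H_k|=\eta_{jk}$ on every edge. Then
$$\theta_j=\sqrt{l_j}\,e^{H_j},\qquad\xi_j=\sqrt{l_j}\,e^{-H_j}$$
satisfy $\xi^\top M\theta=\langle S,M\rangle$ on $\mathcal M_\Gamma$.

Root the tree, and let $H^0_j$ be the sum of the $\eta_e$ along the path from the root to $j$. Let $V_j$ consist of $j$ and its descendants. Let $\eta_j$ be the value on the parent edge of $j$, with $\eta_j=1$ at the root.

The vector $H^j=H^0-2\eta_j\mathbf 1_{V_j}$ also satisfies the edge conditions. The corresponding rules obey
$$\theta^0-\theta^j=(1-e^{-2\eta_j})\operatorname{diag}(\theta^0)\,\mathbf 1_{V_j}.$$
These $m$ differences form a basis, because the vectors $\mathbf 1_{V_j}$ are triangular when vertices are ordered by depth.

Apply (2) to each pair $(\theta^j,\xi^j)$, for $j=0,\dots,m$. We obtain $\int\lambda\langle S,M\rangle^k\,d\mu=0$ for every null $\mu$. This polynomial in $S$ vanishes on an open set, so $\int\lambda\,p(M)\,d\mu=0$ for every polynomial $p$. By the Weierstrass theorem, the same holds for continuous $p$. Hence
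$$\int w(M)\beta\,d\mu=\int w(M)M^{-1}\lambda\,d\mu=0$$
for every continuous $w$. Taking $w=1$ identifies $\mathbb E[\beta_i]$. The same proof applies to a whole forest, with one root in each component.

### B.2 The variance

Relabel so that $i=1$ and $\{1,2\}$ is an edge. The operator
$$D=\partial_{M_{22}}\partial_{\lambda_1}^2-\partial_{M_{12}}\partial_{\lambda_1}\partial_{\lambda_2}+\partial_{M_{11}}\partial_{\lambda_2}^2$$
is silent, since $l_2\theta_1^2-s_{12}\theta_1\theta_2+l_1\theta_2^2=0$. Because $\beta_1=(N\lambda)_1$ is linear in $\lambda$, we have $D\beta_1=0$. On the other hand,
$$D(\beta_1^2)=2\big[\partial_{M_{22}}(N_{11}^2)-\partial_{M_{12}}(N_{11}N_{12})+\partial_{M_{11}}(N_{12}^2)\big],$$
which equals $2$ at $M=I$. Lemma A.2 lets us change the second moment of any rich population while fixing its mean. This completes (b).

### B.3 Cycles

Choose a cycle $C$ in the component of $i$, and a shortest path from $i$ to $C$. Label the cycle $1,\dots,\ell$, where $\ell\ge3$ and the path ends at vertex $1$. Edge $e$ joins $e$ and $e+1$, with indices modulo $\ell$.

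Let $M_C$ be the symmetric $\ell\times\ell$ matrix with diagonal entries $d_j$, entries $-q_e$ on the cycle's edges, and zeros elsewhere. Put $G=(M_C^{-1})_{11}$. We construct a silent operator that does not annihilate $G$.

**Step 1: the Taylor coefficients of $G$.** Near $M_C=I$, the Neumann series expresses $G$ as a sum over closed walks from vertex $1$. A walk that crosses edge $e$ exactly $k_e$ times contributes
$$\prod_eq_e^{k_e}\prod_jd_j^{-n_j-\mathbf 1\{j=1\}},\qquad n_j=n_j(k)=\tfrac12(k_{j-1}+k_j).$$
Split $k_e=k_e^++k_e^-$ into forward and backward crossings. The resulting directed multigraph is balanced exactly when $k_e^+-k_e^-$ does not depend on $e$. Its number of spanning trees oriented toward vertex $1$ is
$$A(k^+,k^-)=\sum_{r=1}^\ell\ \prod_{e<r}k_e^-\prod_{e>r}k_e^+,$$
where $r$ is the omitted edge.

The BEST theorem (van Aardenne-Ehrenfest and de Bruijn, 1951) states that a connected balanced multigraph with out-degrees $n_j\ge1$ has $A\prod_j(n_j-1)!$ Eulerian circuits with a prescribed first edge. So when the multigraph is balanced and connects all $\ell$ vertices, the number of walks from vertex $1$ with counts $k^\pm$ is
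$$A(k^+,k^-)\,\frac{n_1!\prod_{j\ne1}(n_j-1)!}{\prod_ek_e^+!\,k_e^-!}.$$
If it does not connect all vertices, then $A=0$. Any walk with those counts misses a vertex $j$, and its contribution is annihilated by $\partial_{d_j}$.

Let $\mathbb T$ be the connected torus of angles $\varphi\in(\mathbb R/2\pi\mathbb Z)^\ell$ with $\sum_e\varphi_e=0$, equipped with its uniform probability measure. Put $z_e=e^{\mathrm i\varphi_e}$ and $\omega_e=z_e+z_e^{-1}$. For smooth $F$ on $\mathbb R^\ell$, define
$$\Lambda(F)=\int_{\mathbb T}\sum_{r=1}^\ell\ \prod_{e<r}z_e^{-1}\prod_{e>r}z_e\ \Big(\prod_{e\ne r}\partial_{\omega_e}F\Big)(\omega). \tag{3}$$
In one variable,
$$z^{\pm1}\partial_\omega\omega^k=\sum_{k^++k^-=k}k^\pm\binom k{k^+}z^{k^+-k^-}.$$
Integration over $\mathbb T$ keeps exactly the monomials in $z$ whose exponents are all equal. Therefore
$$\Lambda(\omega^k)=\sum_{\text{balanced }k^\pm}A(k^+,k^-)\prod_e\binom{k_e}{k_e^+}.$$
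This vanishes unless all $k_e$ have the same parity. If they do, and $p_j\ge1$ for every $j$, the walk count gives
$$(-\partial_d)^p\,\partial_q^k\,G\,\big|_{M_C=I}=\Lambda(\omega^k)\prod_j\big(n_j+p_j-1+\mathbf 1\{j=1\}\big)!. \tag{4}$$

**Step 2: a polynomial $F$ that vanishes on $\omega(\mathbb T)$ and has $\Lambda(F)\ne0$.** On $\mathbb T$, the $\ell$ functions $\omega_e$ are rational in $\ell-1$ variables. So some nonzero real polynomial vanishes on $\omega(\mathbb T)$. Let $F_0$ be one of least degree. By minimality, $\nabla F_0$ does not vanish identically on $\omega(\mathbb T)$.

Choose $\varphi^0\in\mathbb T$ such that:

- $\nabla F_0(\omega(\varphi^0))\ne0$;
- $\sin\varphi_e^0\ne0$ for all $e$;
- $\sum_e\sigma_e\varphi^0_e\ne0$ modulo $2\pi$ for every nonconstant sign vector $\sigma$.

Each condition excludes a proper analytic subset of $\mathbb T$, so such a point exists.

Take a small ball $O\subset\mathbb R^\ell$ around $\varphi^0$, and put $\psi=\sum_e(\varphi_e-\varphi^0_e)$. On $O$, the map $\omega$ is a diffeomorphism, and $F_0\circ\omega$ equals $\psi$ times a nonvanishing smooth function. By the third condition, the only points of $\mathbb T$ mapped into $\omega(O)$ lie in $O$ or $-O$.

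Choose $\chi\in C_c^\infty(O)$ with $\chi\ge0$ and $\chi(\varphi^0)>0$. Define $F_1$ by
$$F_1\circ\omega=\psi^{\ell-2}\chi\quad\text{on }O,$$
and let $F_1=0$ outside $\omega(O)$. Since $\ell\ge3$, we have $F_1=F_0F_2$ for a smooth $F_2$.

We now compute $\Lambda(F_1)$. The contributions of $O$ and $-O$ are complex conjugates. On $O$, we have $\partial_{\omega_e}=-(2\sin\varphi_e)^{-1}\partial_{\varphi_e}$. So the contribution of $O$ is a nonzero real multiple of
$$J=\int\delta(\psi)\sum_rB_r\Big(\prod_{e\ne r}\partial_{\varphi_e}\Big)(\psi^{\ell-2}\chi)\,d\varphi,$$
where $\delta$ is the Dirac distribution and
$$B_r=\prod_{e<r}(\cot\varphi_e-\mathrm i)\prod_{e>r}(\cot\varphi_e+\mathrm i).$$

The vector field $B=(B_1,\dots,B_\ell)$ has zero divergence, because $B_r$ does not involve $\varphi_r$. Writing $2\mathrm i=(\cot\varphi_r+\mathrm i)-(\cot\varphi_r-\mathrm i)$ and telescoping gives
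$$B\cdot\nabla\psi=\sum_rB_r=\frac{\prod_e(\cot\varphi_e+\mathrm i)-\prod_e(\cot\varphi_e-\mathrm i)}{2\mathrm i}=\frac{\sin\psi}{\prod_e\sin\varphi_e}.$$

On $\{\psi=0\}$, exactly $\ell-2$ of the $\ell-1$ derivatives must fall on $\psi^{\ell-2}$. Thus
$$\Big(\prod_{e\ne r}\partial_{\varphi_e}\Big)(\psi^{\ell-2}\chi)=(\ell-2)!\sum_{e\ne r}\partial_{\varphi_e}\chi$$
there. Since $\sum_rB_r=0$ on that set, integration by parts gives
$$\frac J{(\ell-2)!}=-\int\delta(\psi)\,B\cdot\nabla\chi
=\int\frac{\chi\,\sin\psi\ \delta'(\psi)}{\prod_e\sin\varphi_e}
=-\int\frac{\chi\,\delta(\psi)}{\prod_e\sin\varphi_e}.$$
This is real, and it is nonzero because the denominator has constant sign on $O$. Hence $\Lambda(F_1)\ne0$.

The functional $\Lambda$ is continuous in the $C^{\ell-1}$ norm on $[-2,2]^\ell$. Approximating $F_2$ by a real polynomial in this norm yields a real polynomial multiple $F$ of $F_0$ with $\Lambda(F)\ne0$.

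Finally, average $F$ over all sign changes of an even number of coordinates. These preserve $\omega(\mathbb T)$, since they add $\pi$ to an even number of angles. Averaging removes exactly the monomials of mixed parity, on which $\Lambda$ vanishes. We may therefore write $F=\sum_kc_k\omega^k$, with every $n_j(k)$ an integer.

**Step 3: the silent operator.** Choose an integer $n$ larger than every $n_j(k)$ that occurs, and set
$$\mathcal P(l,s)=\sum_kc_k\,s^k\prod_jl_j^{\,n-n_j(k)}.$$
Substitute $l_j=\theta_j\xi_j$ and $s_e=\theta_e\xi_{e+1}+\theta_{e+1}\xi_e$.

If $\theta_j=r_je^{\mathrm i\alpha_j}$ and $\xi=\bar\theta$, the result is $\prod_jr_j^{2n}\,F(\omega)$, evaluated at $\varphi_e=\alpha_{e+1}-\alpha_e$. These angles sum to zero, so the result vanishes. A polynomial in $(\theta,\xi)$ that vanishes whenever $\xi=\bar\theta$ vanishes identically. Replacing $\xi$ by $-\xi$ shows that $D_C=\mathcal P(-\partial_M)$ is silent.

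In the coordinates of $M_C$, we have $D_C=\mathcal P(-\partial_d,\partial_q)$. By (4),
$$D_CG\,\big|_{M_C=I}=n!\,\big((n-1)!\big)^{\ell-1}\Lambda(F)\ne0 .$$

**Step 4: from the cycle to feature $i$.** The operator $D=D_C\,\partial_{\lambda_1}$ is silent, and $D\beta_i=D_C(M^{-1})_{i1}$.

Let the chosen path have $r\ge0$ edges, and set their entries to $-\varepsilon$. Set the diagonal entries outside $C$ to $1$, and the entries of all edges outside the path and the cycle to $0$. This restriction commutes with $D_C$. The walk expansion gives the convergent power series
$$(M^{-1})_{i1}=\varepsilon^rG+O(\varepsilon^{r+1}).$$
Applying $D_C$ to the coefficient of $\varepsilon^r$ shows that $D\beta_i\not\equiv0$. By Lemma A.2, $\mathbb E[\beta_i]$ fails to be identified at every rich population. Starting from a rich population with $\mathbb E[\beta_i]=0$ gives equivalent populations with opposite signs. ∎

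## C Weighted effect derivations

### C.1 Proof of Theorem 3.1: necessity

In this subsection $w$ need only be locally bounded, Borel, and positive on a set of positive measure. The conclusions then hold almost everywhere.

Every term of each operator below differentiates in an outcome coordinate. So each resulting null measure $\mu$ has a smooth compactly supported density and zero marginal on $(b,M)$.

Choose a population $P$ with $\mathbb E_P[w]>0$ whose density is bounded below on the support of $\mu$. Passing to $P+\varepsilon\mu$ changes $\tau_w$ by $\varepsilon\int w\beta\,d\mu/\mathbb E_P[w]$. Identification therefore forces $\int w\beta\,d\mu=0$.

**No dependence on $b$.** Let $\partial_I$ be the derivative in $M$ along the identity. In every model, the operator
$$D=\partial_g\partial_I-\sum_j\partial_{b_j}\partial_{\lambda_j}$$
is silent, since its symbol is $\zeta\xi^\top\theta-\zeta\xi^\top\theta$. We have $D(w\beta)=-M^{-\top}\nabla_bw$. Lemma A.2 gives $\nabla_bw=0$.

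For the remaining conditions, we use the exchanged coordinates $(b^\dagger,N,o,\beta)$. With $W=w/\det N$, we have $\int w\beta\,d\mu=\int W\beta\,d\mu^\dagger$. By Lemmas A.2 and A.3, identification forces $D(W\beta)=0$ for each operator $D$ below, once we check that it annihilates
$$\exp\big(\xi^\top(b^\dagger+Nx)+\zeta(o+\beta^\top x)\big).$$

**Part (b).** Equation (1) is trivial when $i=j$. Otherwise choose $n\notin\{i,j\}$, which is possible because $m\ge3$, and let
$$D=\det\begin{pmatrix}\partial_{ik}&\partial_{il}&\partial_{\beta_i}\\ \partial_{jk}&\partial_{jl}&\partial_{\beta_j}\\ \partial_{nk}&\partial_{nl}&\partial_{\beta_n}\end{pmatrix}.$$
On the exponential, the columns become rows $i,j,n$ of the vectors
$$\tfrac12(x_k\xi+\xi_kx),\qquad\tfrac12(x_l\xi+\xi_lx),\qquad\zeta x.$$
All three lie in the span of $x$ and $\xi$, so the determinant vanishes. The equation $D(W\beta_n)=0$ is (1).

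**Part (c).** For $i\ne j$ and any $k$, let
$$D=\partial_{N_{kj}}\partial_{\beta_i}-\partial_{N_{ki}}\partial_{\beta_j}.$$
Its symbol is $\zeta\xi_k(x_jx_i-x_ix_j)=0$, and $D(W\beta_i)=\partial_{N_{kj}}W$. Thus all first derivatives of $W$ vanish. Since $\mathcal M_{\rm all}$ is connected, $W$ is constant.

### C.2 Proof of Theorem 3.1: sufficiency

It is enough to identify $\mathbb E[w\beta]$. Indeed, replacing each agent's outcome by $x_1$ preserves equivalence and turns this vector into $\mathbb E[w]e_1$.

Part (a) was proved in Appendix B.1. For the other parts, let $\mu$ be null. By Lemmas A.1 and A.3,
$$\int(\beta^\top x)(\xi^\top Nx)^r\,d\mu^\dagger=0\qquad\text{for all }x,\xi,r .$$
Taking $r=0$ proves (c).

If $N$ is symmetric, apply $\nabla_x-\nabla_\xi$ and set $x=\xi=v$. The two derivatives of $\xi^\top Nx$ cancel, leaving
$$\int\beta\,(v^\top Nv)^r\,d\mu^\dagger=0 .$$
So every $W$ in the closed span of the functions $(v^\top Nv)^r$ gives an identified effect. These functions satisfy (1), and hence so does their closed span. It remains to show that this span contains every continuous solution.

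We use the Malgrange–Ehrenpreis approximation theorem (Hörmander, 1990, §7.6). On a convex open set, every smooth solution of a finite system $P_j(\partial)W=0$ with constant coefficients is a locally uniform limit of finite sums of solutions of the form polynomial times exponential.

Mollifying $W$ gives smooth solutions on the convex sets $\{N\succ\varepsilon I\}$, and these converge to $W$ locally uniformly. By the theorem, it suffices to treat entire solutions. The operators in (1) are real and homogeneous, so the real part of each homogeneous Taylor term of an entire solution is again a solution.

We may thus assume that $W$ is a real homogeneous polynomial of degree $r$. Then
$$W(N)=\frac1{r!}\sum\big(\partial_{i_1j_1}\cdots\partial_{i_rj_r}W\big)\,N_{i_1j_1}\cdots N_{i_rj_r}.$$
The coefficient tensor is symmetric within each pair of indices. By (1), it is also unchanged when indices from different pairs are exchanged. It is therefore symmetric in all $2r$ indices, and so is a linear combination of tensors $v^{\otimes2r}$. Hence $W$ is a linear combination of the functions $(v^\top Nv)^r$. ∎

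### C.3 Proof of Corollary 3.2

**Part (a).** Here $W=(\det N)^{p-1}$. Using $\partial_{ij}\log\det N=M_{ij}$ and $\partial_{kl}M_{ij}=-\frac12(M_{ik}M_{jl}+M_{il}M_{jk})$, we find
$$(\partial_{ik}\partial_{jl}-\partial_{il}\partial_{jk})W=(p-1)(p-\tfrac12)\,(M_{ik}M_{jl}-M_{il}M_{jk})\,W .$$
This vanishes for all indices exactly when $p\in\{\frac12,1\}$.

**Part (b).** Approximate $f$ by polynomials on compact intervals.

**Part (c).** Suppose $\tau_w$ is identified. By Appendix C.1, $w$ is almost everywhere a function of $M$, and $W$ solves (1). Boundedness of $w$ gives $|W(N)|\le C/\det N$.

Fix $N_0\succ0$, and let $W_\varepsilon$ be a mollification of radius $\varepsilon<\lambda_{\min}(N_0)/2$. For $N\succeq N_0$ and $\|H\|\le\varepsilon$, we have $N-H\succeq N/2$. Hence
$$|W_\varepsilon(N)|+\|\nabla W_\varepsilon(N)\|\le C_\varepsilon/\det N\qquad\text{for }N\succeq N_0 .$$

For $z\in\mathbb R^2$ with $|z|\le t$, define
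$$V(t,z)=W_\varepsilon\left(N_0+\begin{pmatrix}t+z_1&z_2\\z_2&t-z_1\end{pmatrix}\oplus0\right).$$
Equation (1) with $i=k=1$ and $j=l=2$ is the wave equation $V_{tt}=\Delta_zV$. Moreover, $V$ and its first derivatives are bounded by a constant times $(1+t+t^2-|z|^2)^{-1}$. Therefore the energy satisfies
$$e(t)=\int_{|z|\le t}\big(V_t^2+|\nabla_zV|^2\big)\,dz\le C'\int_0^{t^2}\frac{ds}{(1+t+s)^2}\le\frac{C'}{1+t}.$$
With $\nu$ the outward normal, the wave equation also gives
$$e'(t)=\int_{|z|=t}\big(V_t^2+|\nabla_zV|^2+2V_t\,\partial_\nu V\big)\ge0 .$$

So $e$ is nonnegative, nondecreasing and tends to zero, which forces $e\equiv0$. Thus $V$ is constant, and its decay makes it zero. We conclude that $W_\varepsilon(N_0)=0$ for every $N_0$ and all small $\varepsilon$. Then $W=0$ at each Lebesgue point, contradicting the assumption on $w$. ∎

## D Estimation derivations

### D.1 Proof of Theorem 4.1

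If the component contains a cycle, Appendix B.3 gives two equivalent populations on $\mathcal K$ whose mean effects differ by some $\Delta>0$. They generate the same law of observations under any adaptive policy. So the expected error is at least $\Delta/2$ under one of them.

For a tree, we restrict $M$ and $\lambda$ to its coordinates as in Appendix B.1. Fix an integer $r\ge1$. Below, $C>1$ depends only on $\Gamma$, $\mathcal K$ and $Q$, and may increase from line to line.

We use the following standard fact. For polynomials of degree at most $r+1$ on a fixed box, the supremum norm, the $L^2$ norm and the sum of absolute coefficients agree up to a factor $C^r$. This follows by expanding in products of Legendre polynomials.

**Observed moments.** For each multi-index $\alpha$ with $|\alpha|\le r$, the function $\mathbb E[yx^\alpha\mid\theta]$ is a polynomial of degree at most $r+1$. Its Legendre coefficients on $Q$ are expectations of observed variables bounded by $C^r$. There are at most $C^r$ such coefficients in all.

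Estimate them by sample means and extract the top-degree terms. This estimates the coefficients of
$$A_k(\theta,\xi)=\mathbb E\big[(\lambda^\top\theta)(\xi^\top M\theta)^k\big],\qquad k\le r,$$
with total expected error at most $C^r/\sqrt T$.

**Moments of the type.** Fix a closed box inside the open set of $S$ used in Appendix B.1. That construction gives
$$\mathbb E\big[\lambda\langle S,M\rangle^k\big]=\sum_jv_j(S)\,A_k\big(\theta^j(S),\xi^j(S)\big).$$
The vectors $v_j$, $\theta^j$ and $\xi^j$ are known, continuous on the box, and independent of $k$.

Insert the estimates of $A_k$, and project in $L^2$ onto polynomials in $S$ of degree at most $k$. The true coefficients are the moments $\mathbb E[\lambda\,p(M)]$ for monomials $p$, multiplied by multinomial coefficients that are at least $1$. So all these moments with $\deg p\le r$ are estimated with total expected error at most $C^r/\sqrt T$.

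**Inverting $M$.** Choose $L>1$ with $L^{-1}I\preceq M\preceq LI$ on $\mathcal K$. The polynomial
$$L^{-1}\sum_{k=0}^r(I-M/L)^k$$
has coefficients bounded by $C^r$. It differs from $M^{-1}$ by at most $L(1-L^{-2})^{r+1}$ in operator norm. Since $\beta=M^{-1}\lambda$, the resulting estimator has expected error at most
$$C^r/\sqrt T+C(1-L^{-2})^r .$$
Taking $r=\max\{1,\lfloor\log T/(4\log C)\rfloor\}$ proves the claim. ∎

### D.2 Proof of Theorem 4.2

For a fixed type $u$ and any function $f$ that is bounded on $R$, the substitution $x=b+M\theta$ gives
$$\mathbb E[Zf(x)\mid u]=\frac1{\det M}\int_Rf(x)\,dx .$$
The uniform law on $R$ has mean $\bar x$ and covariance $\rho^2I/3$. Define
$$U_0=\pi_0Z,\qquad U_j=\frac{\pi_0Z\,(x_j-\bar x_j)\,y}{\rho Y}\quad(j=1,\dots,m).$$
Then $|U_j|\le U_0\le1$, and
$$\mathbb E[U_0]=\kappa,\qquad\mathbb E[U_j]=\frac{\kappa\rho}{3Y}\,\tau_j .$$

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all $m+1$ sample means $\bar U_j$ are within $\varepsilon$ of their expectations. On this event $\bar U_0\ge\kappa/2$. Since $|\mathbb E[U_j]|\le\kappa$,
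$$|\widehat\tau_j-\tau_j|=\frac{3Y}\rho\left|\frac{\bar U_j}{\bar U_0}-\frac{\mathbb E[U_j]}\kappa\right|\le\frac{3Y}\rho\cdot\frac{2\varepsilon}{\bar U_0}\le\frac{12\,Y\varepsilon}{\rho\kappa}.\qquad∎$$
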